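\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ess}{\mathrm{ess}}
\newcommand{\step}[1]{\par\medskip\noindent{\bf Step #1.}}

\begin{document}

\begin{center}
{\Large\bf Spectrum, decay rate and Riesz bases with parentheses\\[0.4ex]
for a class of Euler-Bernoulli plate equations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the Euler-Bernoulli plate on a smooth bounded domain $\Omega\subset\mathbb R^d$, with bending moment feedback of smooth positive gain on some components of the boundary. Suppose that $\Omega$ is strictly star-shaped about $x_0$ and that the gain is $k/((x-x_0)\cdot\nu)$ on the whole boundary, where $\nu$ is the outer normal. We prove that the closed-loop semigroup is then, up to a compact operator, $e^{-2t/k}$ times the unitary group of the clamped plate. In every dimension its nonreal eigenvalues approach the line $\re\lambda=-2/k$, and the spectrum-determined growth condition holds. This gain has the best essential decay rate among all gains with the same harmonic mean. The generalized eigenvectors form a Riesz basis with parentheses for this gain when $d=3$, and for every smooth domain and smooth positive gain when $d=2$.
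\end{abstract}

{\small\noindent{\bf Key words.} Euler-Bernoulli plate, bending moment feedback, spectrum-determined growth, Riesz basis with parentheses, Rellich identity.}

\section{Introduction}

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded domain with $C^\infty$ boundary $\Gamma$ and outer unit normal $\nu$. Let $\Gamma_1$ be a nonempty union of components of $\Gamma$, and let $\Gamma_0=\Gamma\setminus\Gamma_1$, which may be empty. This paper concerns the plate equation
\begin{equation}\label{plate}
\left\{\begin{array}{ll}
w_{tt}+\Delta^2w=0&\text{in }\Omega,\\[1mm]
w=0&\text{on }\Gamma,\\[1mm]
\partial_\nu w=0&\text{on }\Gamma_0,\\[1mm]
\Delta w+b\,\partial_\nu w=u,\quad y=\partial_\nu w_t&\text{on }\Gamma_1.
\end{array}\right.
\end{equation}
The control $u$ is a bending moment and the output $y$ is an angular velocity. The coefficient $b$ is smooth and real. We close the loop by $u=-\kappa y$. Throughout, a \emph{gain} is a function $\kappa\in C^\infty(\Gamma_1)$ with $\kappa>0$.

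For $\Omega=(0,1)$, $\Gamma_1=\{1\}$, $b=0$ and $\kappa=k$, this is the beam studied by Zhou \cite{Zh} with the method of Guo and Yu \cite{GY}. Its eigenvalues satisfy
\begin{equation}\label{beam}
\lambda_n=i(n+1/2)^2\pi^2-\frac2k+\mathcal O(n^{-1}),
\end{equation}
and its generalized eigenvectors form a Riesz basis. The spectrum therefore determines the decay rate.

\medskip
{\it Problem.} Does this description hold on a multidimensional domain where the variables cannot be separated? Which gain damps the high frequencies best?
\medskip

Exponential decay of plates under moment feedback alone is known from the multiplier estimates of Lasiecka \cite{La} and Horn \cite{Ho}. Such estimates do not identify the rate. The Riesz basis approach does identify it, but it relies on explicit eigenfunction asymptotics or on gap conditions; see \cite{AS} for a square plate with interior damping. In several dimensions the spectrum need not determine the decay rate, as Lebeau \cite{Le} showed for damped waves. We know of no earlier result that identifies the decay rate of \eqref{plate}, or gives a basis of its modes, on a general class of domains with $d\ge2$.

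We show that the constant $-2/k$ in \eqref{beam} comes from a dilation identity which holds in every dimension. Put
\[
a=1/\kappa\ \text{ on }\Gamma_1,\qquad a=0\ \text{ on }\Gamma_0 .
\]
We call the gain \emph{radial} if, for some $x_0\in\mathbb R^d$ and $k>0$,
\begin{equation}\label{radial}
a(x)=\frac{(x-x_0)\cdot\nu(x)}{k}\qquad\text{for all }x\in\Gamma .
\end{equation}
When $d=1$ every gain is radial. When $d\ge2$, \eqref{radial} means that $\Gamma_1=\Gamma$, that $\Omega$ is strictly star-shaped about $x_0$, and that $\kappa=k/((x-x_0)\cdot\nu)$.

For a radial gain we extend \eqref{beam} to all $d$, with no assumption on the billiard flow in $\Omega$. We prove that the spectrum determines the decay rate, and that no gain with the same $\int_\Gamma a$ has a better essential decay rate. We obtain a Riesz basis with parentheses for radial gains when $d=3$ and for all gains when $d=2$. The main step is to show that the boundary feedback is equivalent, modulo compact operators, to a bounded interior perturbation of the \emph{clamped} plate.

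The weight $(x-x_0)\cdot\nu$ goes back to Rellich \cite{Re}. It makes the boundary traces of nearby Dirichlet eigenfunctions almost orthogonal, a fact used in the numerical methods of Vergini and Saraceno \cite{VS}, Barnett \cite{Ba}, and Barnett and Hassell \cite{BH}. Those works suggested \eqref{radial}. Comparison of semigroups modulo compact operators was used for one-dimensional hyperbolic systems in \cite{NRL}.

We now fix the state space. Write $(\cdot,\cdot)_0$ and $\|\cdot\|_0$ for the inner product and norm of $L^2(\Omega)$. On
\[
V=\{w\in H^2(\Omega)\cap H_0^1(\Omega):\ \partial_\nu w=0\text{ on }\Gamma_0\}
\]
define the forms
\[
\fe(w,\chi)=(\Delta w,\Delta\chi)_0+\int_{\Gamma_1}b\,\partial_\nu w\,\overline{\partial_\nu\chi},
\qquad
\fg(w,\chi)=\int_{\Gamma_1}\kappa\,\partial_\nu w\,\overline{\partial_\nu\chi}.
\]
We assume throughout that $\fe(w,w)\ge c\|w\|_{H^2}^2$ on $V$ for some $c>0$. This holds for $b=0$. It also holds for the physical bending moment of a planar plate with Poisson ratio $\sigma\in[0,1)$, where $b$ is $-(1-\sigma)$ times the curvature. The energy space is
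\[
\cH=V\times L^2(\Omega),\qquad \|(w,v)\|^2=\fe(w,w)+\|v\|_0^2,
\]
with inner product $\langle\cdot,\cdot\rangle$. The closed-loop system is $\dot z=Az$ for $z=(w,w_t)$, where
\begin{equation}\label{Adef}
\left\{\begin{array}{l}
A(w,v)=(v,-\Delta^2w),\\[1mm]
D(A)=\{(w,v)\in V\times V:\ \Delta^2w\in L^2,\ \
(\Delta^2w,\chi)_0=\fe(w,\chi)+\fg(v,\chi)\ \ \forall\chi\in V\}.
\end{array}\right.
\end{equation}
We have $\re\langle A(w,v),(w,v)\rangle=-\fg(v,v)$. Also $A^{-1}(f_1,f_2)=(w,f_1)$, where $w\in V$ solves $\fe(w,\chi)=-(f_2,\chi)_0-\fg(f_1,\chi)$. This inverse is compact, because $V\hookrightarrow L^2(\Omega)$ and $\partial_\nu:V\to L^2(\Gamma)$ are compact. Thus $A$ has discrete spectrum, symmetric about the real axis, and generates a contraction semigroup $T(t)$. With $J(w,v)=(w,-v)$, the operator $JA$ is symmetric and onto, hence self-adjoint. Therefore
\begin{equation}\label{Jsym}
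A^*=JAJ,\qquad T(t)^*=JT(t)J .
\end{equation}

\section{Statements and proofs of the main results}

Let $L=\Delta^2$ with domain $H^4(\Omega)\cap H_0^2(\Omega)$. Denote its eigenvalues by $\mu_n^2$, where $0<\mu_1\le\mu_2\le\cdots$, and choose real orthonormal eigenfunctions $\varphi_n\in C^\infty(\overline\Omega)$. Weyl's law \cite{Ag} states that
\begin{equation}\label{weyl}
\mu_n\sim c_d\,(n/|\Omega|)^{2/d},
\end{equation}
where $c_d>0$ depends only on $d$. The state space of the clamped plate is the closed subspace $\cH_c=H_0^2(\Omega)\times L^2(\Omega)$ of $\cH$. Let $\Pi$ be the orthogonal projection onto it. The operator $A_c(\phi,\psi)=(\psi,-L\phi)$ is skew-adjoint in $\cH_c$ with eigenvalues $\pm i\mu_n$. We write $U(t)=e^{tA_c}$.

A sequence of subspaces is a \emph{Riesz basis of subspaces} if it is an orthogonal decomposition of the space for some equivalent inner product. The generalized eigenvectors of an operator form a \emph{Riesz basis with parentheses} if its eigenvalues can be divided into finite groups whose spectral subspaces form a Riesz basis of subspaces.

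\begin{theorem}\label{main}
The operator $A$ in \eqref{Adef} has the following properties.
\begin{enumerate}
\item[(i)] For every gain, $\cH$ is the direct sum of two closed $T(t)$-invariant subspaces $\cH_1$ and $\cH_2$. On $\cH_1$ the semigroup extends to a group. The space $\cH_2$ has a Riesz basis of eigenvectors of $A$ with negative eigenvalues, and it is infinite-dimensional exactly when $d\ge2$.

\item[(ii)] Suppose that the gain is radial. Then $T(t)-e^{-2t/k}U(t)\Pi$ is compact for every $t>0$. With finitely many exceptions, the nonreal eigenvalues of $A$, repeated according to algebraic multiplicity, can be listed as $\{\lambda_n,\overline\lambda_n\}_{n\ge n_0}$, where
\begin{equation}\label{asym}
\lambda_n=i\mu_n-\frac2k+\varepsilon_n,\qquad
\re\varepsilon_n=\mathcal O(n^{-1/d}),\qquad
\sum_n|\varepsilon_n|^p<\infty\quad\text{for all }p>d .
\end{equation}

\item[(iii)] For every gain, the generalized eigenvectors of $A$ are complete in $\cH$. They form a Riesz basis with parentheses if $d=2$, and also if $d=3$ and the gain is radial.

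\item[(iv)] Suppose that the gain is radial, and that $\mu_{n+1}-\mu_n\ge\delta>0$ for all $n$ in an infinite set $\mathcal I$. Cut the sequences $(\lambda_n)$ and $(\overline\lambda_n)$ after each sufficiently large $n\in\mathcal I$, take the eigenvalues of $A|_{\cH_2}$ one at a time, and put the finitely many remaining eigenvalues in one group. These groups give a Riesz basis with parentheses.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.} All vector fields below are real and smooth on $\overline\Omega$, and $\partial_m=m\cdot\nabla$. We extend $\nu$ to such a field. If $\phi\in C^\infty(\overline\Omega)\cap H_0^2$, its Hessian on $\Gamma$ is $(\Delta\phi)\,\nu\otimes\nu$. Hence
\begin{equation}\label{hess}
\partial_m\phi=0,\qquad \partial_\nu\partial_m\phi=(m\cdot\nu)\Delta\phi\qquad\text{on }\Gamma .
\end{equation}
For $Z=(\phi,\psi)\in\cH_c$ we use the weaker norm
\[
\|Z\|_-^2=\big\||A_c|^{-1/2}Z\big\|^2=\|L^{1/4}\phi\|_0^2+\|L^{-1/4}\psi\|_0^2 .
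\]
A weakly null sequence in $\cH_c$ tends to zero in this norm. By elliptic regularity and interpolation, $\|\phi\|_{H^j}\le C\|L^{j/4}\phi\|_0$ for $0\le j\le4$.

\step{1} We begin with a trace estimate, proved by the classical multiplier method \cite{Li}. Let $\Phi$ be a finite linear combination of the functions $e^{\pm i\mu_nt}\varphi_n$. The quantity $\mathcal E=\|L^{3/4}\Phi\|_0^2+\|L^{1/4}\Phi_t\|_0^2$ does not depend on $t$. We claim that
\begin{equation}\label{trace}
\int_0^\tau\!\!\int_\Gamma\Big(|\nabla\Delta\Phi|^2+\sum_{|\alpha|\le2}|\partial^\alpha\Phi|^2\Big)\le C_\tau\mathcal E .
\end{equation}

We may take $\Phi$ real. Since $\|\Phi\|_{H^3}^2+\|\Phi_t\|_{H^1}^2\le C\mathcal E$, the trace theorem handles the derivatives of order at most two.

Let $\ell$ be a field tangent to $\Gamma$, and put $f=\partial_\ell\Phi$. By \eqref{hess}, $f\in H_0^2$. Multiply the equation $f_{tt}+\Delta^2f=[\Delta^2,\partial_\ell]\Phi$ by $\partial_\nu f\in H_0^1$ and integrate. The commutator has order at most four, so the right side contributes $\mathcal O(\mathcal E)$ by the duality of $H^{-1}$ and $H_0^1$. On the left side,
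\begin{align*}
\int_0^\tau(f_{tt},\partial_\nu f)_0\,dt
&=\big[(f_t,\partial_\nu f)_0\big]_0^\tau+\frac12\int_0^\tau\!\!\int_\Omega(\dv\nu)f_t^2=\mathcal O(\mathcal E),\\
(\Delta^2f,\partial_\nu f)_0
&=(\Delta f,\Delta\partial_\nu f)_0-\int_\Gamma|\Delta f|^2
=-\frac12\int_\Gamma|\Delta f|^2+\mathcal O(\|f\|_{H^2}^2).
\end{align*}
Thus $\int_0^\tau\int_\Gamma|\Delta\partial_\ell\Phi|^2=\mathcal O(\mathcal E)$. Since $[\Delta,\partial_\ell]$ has order at most two, finitely many choices of $\ell$ give the required bound for the tangential gradient $\nabla_\Gamma\Delta\Phi$.

For the normal derivative we use Rellich's formula for a smooth real function $h$:
\begin{equation}\label{rel0}
(\Delta h,\partial_\nu h)_0=\frac12\int_\Gamma\big(|\partial_\nu h|^2-|\nabla_\Gamma h|^2\big)+\mathcal O(\|h\|_{H^1}^2).
\end{equation}
Take $h=\Delta\Phi$, so that $\Delta h=-\Phi_{tt}$. The time integral of the left side equals
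\[
-\big[(\Phi_t,\partial_\nu\Delta\Phi)_0\big]_0^\tau
-\int_0^\tau\big(\partial_\nu\Phi_t+(\dv\nu)\Phi_t,\ \Delta\Phi_t\big)_0\,dt .
\]
This is $\mathcal O(\mathcal E)$: apply \eqref{rel0} to $\Phi_t\in H_0^2$, and integrate by parts once in the term containing $\dv\nu$. This proves \eqref{trace}.

\step{2} We now replace the boundary feedback by an interior term. Fix a field $m$ with $m\cdot\nu=a$ on $\Gamma$, and fix $\gamma\in\mathbb R$. The operator
\[
G_m=[\Delta^2,\partial_m]L^{-1}
\]
is bounded on $L^2(\Omega)$ and depends linearly on $m$. Note that $G_{x-x_0}=4I$. On $\cH_c$ define
\begin{equation}\label{Bdef}
Q(\phi,\psi)=(0,(G_m-2\gamma)\psi),\qquad B=B_{m,\gamma}=A_c-\gamma-Q .
\end{equation}
Then $B$ generates a group. In proving the assertions about radial gains we choose $m=(x-x_0)/k$ and $\gamma=2/k$, so that $Q=0$ and $B=A_c-2/k$.

We claim that $Y(t)=T(t)|_{\cH_c}-e^{tB}$ is compact from $\cH_c$ to $\cH$ for every $t\ge0$, and that in the radial case
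\begin{equation}\label{Yest}
\|Y(t)Z\|\le C_\tau\|Z\|_-,\qquad 0\le t\le\tau .
\end{equation}

Let $Z$ be a finite combination of eigenvectors of $A_c$. Write $U(t)Z=(\phi,\phi_t)$ and put $\Phi=-L^{-1}\phi_t$. Then $\Phi_t=\phi$, and Step 1 applies to $\Phi$ with $\mathcal E=\|Z\|_-^2$. Our approximate solution of the closed-loop system is
\[
\widetilde w=e^{-\gamma t}(\phi-\partial_m\Phi),\qquad \widetilde z=(\widetilde w,\widetilde w_t).
\]
By \eqref{hess}, $\widetilde w=0$ and $\partial_\nu\widetilde w=-e^{-\gamma t}a\Delta\Phi$ on $\Gamma$. In particular $\widetilde w(t)\in V$. Since $(\partial_t^2+\Delta^2)\partial_m\Phi=-G_m\phi_t$, we find
\[
\widetilde w_{tt}+\Delta^2\widetilde w=e^{-\gamma t}(G_m-2\gamma)\phi_t+f\quad\text{in }\Omega,
\qquad
\Delta\widetilde w+b\,\partial_\nu\widetilde w+\kappa\,\partial_\nu\widetilde w_t=r\quad\text{on }\Gamma_1,
\]
where
\[
f=e^{-\gamma t}\big(2\gamma\partial_m\phi+\gamma^2(\phi-\partial_m\Phi)\big),\qquad
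r=e^{-\gamma t}\big((\gamma-ab)\Delta\Phi-\Delta\partial_m\Phi\big).
\]
The leading boundary term $\Delta\phi$ has cancelled because $\kappa a=1$. Put $U_\gamma(t)=e^{-\gamma t}U(t)$. From \eqref{trace} and the bound $\|\Phi\|_{H^3}+\|\phi\|_{H^1}\le C\|Z\|_-$ we get, for $0\le t\le\tau$,
\begin{equation}\label{errors}
\|\widetilde z(t)-U_\gamma(t)Z\|+\|f(t)\|_0+\|r\|_{L^2((0,\tau)\times\Gamma_1)}\le C_\tau\|Z\|_- .
\end{equation}

For $z_0\in D(A)$, let $z$ be the classical solution of $\dot z=Az+QU_\gamma(t)Z$ with $z(0)=z_0$. The difference $\widetilde z-z=(h,h_t)$ satisfies
\[
(h_{tt},\chi)_0+\fe(h,\chi)+\fg(h_t,\chi)=(f,\chi)_0+\int_{\Gamma_1}r\,\overline{\partial_\nu\chi},\qquad\chi\in V .
\]
Take $\chi=h_t$ and absorb the boundary term into $\fg(h_t,h_t)$. This gives
\[
\frac12\frac d{dt}\|\widetilde z-z\|^2\le\|f\|_0\|\widetilde z-z\|+\frac14\int_{\Gamma_1}a|r|^2 .
\]
Apply Gronwall's inequality, let $z_0\to Z$ in $\cH$, and use \eqref{errors}. With the notation $(F_1*F_2)(t)=\int_0^tF_1(t-s)F_2(s)\,ds$, we conclude that
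\[
R=T|_{\cH_c}+T*QU_\gamma-U_\gamma\qquad\text{satisfies}\qquad\|R(t)Z\|\le C_\tau\|Z\|_- .
\]
By density this holds for all $Z\in\cH_c$. When $Q=0$ it is \eqref{Yest}.

In general, put $S(t)=e^{tB}$. Duhamel's formulas read $U_\gamma-S=S*QU_\gamma=U_\gamma*QS$. The first gives $R=Y+Y*QU_\gamma$. The second then gives $R*QS=Y*QU_\gamma$. Hence $Y=R-R*QS$, and
\[
\|Y(t)Z\|\le C_\tau\|Z\|_-+C_\tau\int_0^\tau\|Qe^{sB}Z\|_-\,ds .
\]
By dominated convergence, the right side tends to zero along every weakly null sequence. So $Y(t)$ is compact.

\step{3} We claim that
\begin{equation}\label{compact}
T(t)-e^{tB}\Pi\quad\text{is compact on $\cH$ for every }t>0 .
\end{equation}
By Step 2 it suffices to treat $T(t)(I-\Pi)$. The operator $(I-\Pi)T(s)\Pi=(I-\Pi)Y(s)\Pi$ is compact. Since $J$ commutes with $\Pi$, taking adjoints and using \eqref{Jsym} shows that $\Pi T(s)(I-\Pi)$ is compact too.

Let $z_j\rightharpoonup0$ in $\cH_c^\perp$, and write $T(s)z_j=(w_j(s),v_j(s))$. The projection $\Pi$ does not change the second component. Hence $\|v_j(s)\|_0\to0$ for each $s$. We also have the equipartition identity
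\[
\int_0^t\fe(w_j,w_j)\,ds=\int_0^t\|v_j\|_0^2\,ds-\Big[\re(v_j,w_j)_0+\frac12\fg(w_j,w_j)\Big]_0^t .
\]
It follows from \eqref{Adef} with $\chi=w$ for classical solutions, and by density for all solutions. The bracket tends to zero because $w_j(s)\rightharpoonup0$ in $V$. By contractivity and dominated convergence,
\[
t\|T(t)z_j\|^2\le\int_0^t\|T(s)z_j\|^2ds\to0 .
\]
This proves \eqref{compact}, and with it the first assertion of (ii).

\step{4} Next we construct $\cH_1$ and $\cH_2$. By \eqref{compact}, $T(1)-\zeta$ is Fredholm of index zero for $0<|\zeta|<\|e^{-B}\|^{-1}$. A point of $\sigma(T(1))$ in this punctured disc is therefore an eigenvalue. The nonzero eigenvalues of $T(1)$ are exponentials of eigenvalues of $A$ \cite[Theorem IV.3.7]{EN}, so they form a countable set. We can thus choose a circle $|\zeta|=r_0$ in the punctured disc which does not meet $\sigma(T(1))$.

Let $P$ be the Riesz projection of $T(1)$ for the exterior of this circle. It commutes with $T(t)$ and with $A^{-1}$. The corresponding projection of $e^B\Pi$ is $\Pi$. The two resolvents differ by a compact operator on the circle, so $P-\Pi$ is compact.

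Consider the nondegenerate Hermitian form $[z,z']=\langle Jz,z'\rangle$. By \eqref{Jsym}, $P$ and $A^{-1}$ are symmetric for this form. Hence $\ran P$ and $\ker P$ are orthogonal for it, and it is nondegenerate on $\ker P$. For $z=(w,v)$ we have
\[
[z,z]=\|z\|^2-2\|v\|_0^2 .
\]
On $\ker P$ the operator $\Pi$ equals $\Pi-P$, so the map $z\mapsto v$ is compact there. The Gram operator of the form on $\ker P$ is therefore the identity plus a compact operator. It is injective, hence invertible, and it has a finite number $q$ of negative eigenvalues. In other words, $\ker P$ is a Pontryagin space of index $q$. Its nonpositive subspaces have dimension at most $q$.

Pontryagin's theorem \cite[Chapter IX]{Bo} states that a bounded self-adjoint operator in such a space has a nonpositive invariant subspace of dimension $q$. Let $\mathcal N$ be such a subspace for $A^{-1}$. The eigenvalues of $A^{-1}|_{\mathcal N}$ are nonzero. Let $\mathcal F\supset\mathcal N$ be the spectral subspace of $A^{-1}|_{\ker P}$ for these eigenvalues and their conjugates; it is finite-dimensional. Let $\cH_2$ be the complementary spectral subspace in $\ker P$.

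The spaces $\mathcal F$ and $\cH_2$ are orthogonal for the form, so the form is nondegenerate on $\cH_2$. A negative vector in $\cH_2$ would span with $\mathcal N$ a nonpositive subspace of dimension $q+1$. Hence the form is positive definite on $\cH_2$. Its Gram operator there is again the identity plus a compact operator, so it is an equivalent inner product.

In this inner product $A^{-1}|_{\cH_2}$ is compact, injective and self-adjoint. This gives a Riesz basis of eigenvectors with real eigenvalues, which are negative by dissipativity. Put $\cH_1=\ran P+\mathcal F$ and $A_1=A|_{\cH_1}$. The operators $A_1$ and $A|_{\cH_2}$ have no common eigenvalue. The projection $P_1$ onto $\cH_1$ along $\cH_2$ commutes with $T(t)$, and $P_1-\Pi$ is compact. In particular $\cH_2$ is infinite-dimensional if and only if $V/H_0^2$ is, that is, if and only if $d\ge2$. Finally $T(1)$ is invertible on $\cH_1$, so $A_1$ generates a group. This proves (i).

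\step{5} We claim that there are finite-dimensional enlargements $\widehat A_1=A_1\oplus I$ and $\Lambda=(-iA_c)\oplus0$, and a bounded operator $K$, such that
\begin{equation}\label{similar}
-i(\widehat A_1+\gamma)\quad\text{is similar to}\quad\Lambda+K .
\end{equation}
Here $\Lambda$ is self-adjoint. In the radial case we claim in addition that
\begin{equation}\label{Kest}
\|Kx\|\le C\|(1+|\Lambda|)^{-1/2}x\| .
\end{equation}

Choose $\rho\in C_c^\infty(0,1)$ with $\int\rho=1$. Define $W_j:\cH_c\to\cH_1$ by the strong integrals
\[
W_j=(-1)^j\int_0^\infty\rho^{(j)}(t)\,P_1T(t)e^{-tB}\,dt,\qquad j=0,1,2 .
\]
For $s\ge0$, the operator $T(s)W_je^{-sB}$ is given by the same formula with $\rho^{(j)}(t-s)$ in place of $\rho^{(j)}(t)$. Differentiation at $s=0$ shows that
\begin{equation}\label{inter}
W_jD(B)\subset D(A_1),\qquad A_1W_j=W_jB+W_{j+1}\quad\text{on }D(B),\qquad j=0,1 .
\end{equation}
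We have $T(t)e^{-tB}=I+Y(t)e^{-tB}$ on $\cH_c$. By Step 2 and dominated convergence, $W_0-P_1|_{\cH_c}$, $W_1$ and $W_2$ are compact. In the radial case \eqref{Yest} gives
\begin{equation}\label{West}
\|W_1Z\|+\|W_2Z\|\le C\|Z\|_- .
\end{equation}
The operator $P_1|_{\cH_c}:\cH_c\to\cH_1$ has $\Pi|_{\cH_1}$ as an inverse modulo compact operators. Hence $W_0$ is Fredholm.

Add a finite-dimensional summand to $\cH_c$ or to $\cH_1$, extending each $W_j$ by zero, so that $W_0$ has index zero. Put $\widehat B=B\oplus(-\gamma I)$ and $\widehat A_1=A_1\oplus I$. Then \eqref{inter} and \eqref{West} remain true for the enlarged operators, with $\|x\|_-$ read as $\|(1+|\Lambda|)^{-1/2}x\|$.

There is a finite rank operator $F_0=\sum_l\langle\cdot,x_l\rangle y_l$ such that $W_0+F_0$ is invertible. Invertibility is an open condition, so we may take $x_l\in D((\widehat B^*)^3)$ and $y_l\in D(\widehat A_1^3)$. Define $F_{j+1}=\widehat A_1F_j-F_j\widehat B$ for $j=0,1$. These extend to bounded finite rank operators, and replacing $W_j$ by $W_j+F_j$ preserves \eqref{inter} and \eqref{West}. We may therefore assume that $W_0$ is invertible.

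By \eqref{inter}, $W_0^{-1}\widehat A_1W_0$ extends $\widehat B+W_0^{-1}W_1$. Both are semigroup generators, so they are equal. This gives \eqref{similar} with $K=i(Q\oplus0)-iW_0^{-1}W_1$, and \eqref{Kest} follows from \eqref{West}. Since $1\notin\sigma(A)$, the summand added to $\cH_1$ is a spectral subspace of $\widehat A_1$. Completeness and basis properties therefore pass from $\Lambda+K$ to $A_1$.

\step{6} We prove completeness and \eqref{asym}. Let $\mathfrak S_p$ denote the Schatten classes. Keldysh's theorem \cite[Theorem V.10.1]{GK1} implies that a bounded perturbation of a self-adjoint operator with resolvent in some $\mathfrak S_p$, $p<\infty$, has a complete set of generalized eigenvectors. By \eqref{weyl} this applies to $\Lambda+K$. Together with (i), it gives the completeness in (iii).

Now let the gain be radial. Suppose that $(\Lambda+K)x=\zeta x$, with $\|x\|=1$ and $\zeta\ne0$. Then $\|(1+|\Lambda|)^{-1}x\|\le C/|\zeta|$. By \eqref{Kest} and the Cauchy-Schwarz inequality,
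\begin{equation}\label{imest}
|\im\zeta|\le\|Kx\|\le C|\zeta|^{-1/2}.
\end{equation}

To pair the eigenvalues with those of $\Lambda$ we use a triangular form, as Kahan \cite{Kah} did for matrices. Let $p>d$. By \eqref{weyl} and \eqref{Kest}, $K\in\mathfrak S_p$. Orthonormalize the Jordan chains of $\Lambda+K$ in order. By completeness this gives an orthonormal basis $(e_j)$, contained in $D(\Lambda)$, in which $\Lambda+K$ is upper triangular. Its diagonal $(\zeta_j)$ lists the eigenvalues with algebraic multiplicity.

Since $\Lambda$ is symmetric, the entries of $\Lambda+K$ above the diagonal equal those of $K-K^*$, and the diagonal of $K-K^*$ is $(2i\im\zeta_j)$. In particular $(\im\zeta_j)\in\ell^p$. Let $N$ be the strictly upper triangular part of $K-K^*$ plus half of its diagonal. Triangular truncation is bounded on $\mathfrak S_p$ for $1<p<\infty$, by Matsaev's theorem \cite[Chapter III]{GK2}. Hence $N\in\mathfrak S_p$. The operator $K'=K-N\in\mathfrak S_p$ is self-adjoint, and
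\[
(\Lambda+K')e_j=(\re\zeta_j)e_j .
\]

The self-adjoint family $\Lambda+sK'$, $0\le s\le1$, has compact resolvent. By \cite[Theorem VII.3.9]{Ka}, it has an orthonormal eigenbasis $f_j(s)$, with eigenvalues $\eta_j(s)$, depending analytically on $s$. Since $\eta_j'=\langle K'f_j,f_j\rangle$,
\[
\sum_j|\eta_j(1)-\eta_j(0)|^p\le\int_0^1\sum_j|\langle K'f_j(s),f_j(s)\rangle|^p\,ds\le\|K'\|_{\mathfrak S_p}^p .
\]
We have obtained a bijection between the eigenvalues of $\Lambda+K$ and those of $\Lambda$. It does not depend on $p$, and the differences lie in $\ell^p$. The nonzero eigenvalues of $\Lambda$ are $\pm\mu_n$, the eigenvalues of $\widehat A_1$ are $i\zeta_j-2/k$, and those of $A|_{\cH_2}$ are real. With \eqref{imest} and \eqref{weyl}, this proves \eqref{asym}.

\step{7} To finish (iii) we use the following theorem of Markus and Matsaev; see \cite[Theorem 6.12]{Ma} and \cite[Theorem 6.1]{Wy}.
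\begin{quote}
Let $0\le\theta<1$. Let $S_0$ be self-adjoint with compact resolvent and with $\mathcal O(r^{1-\theta})$ eigenvalues in $[-r,r]$, counting multiplicity. If $\|S_1x\|\le C\|S_0x\|^\theta\|x\|^{1-\theta}$ on $D(S_0)$, then the generalized eigenvectors of $S_0+S_1$ form a Riesz basis with parentheses.
\end{quote}
For $d=2$, \eqref{weyl} allows us to take $S_0=\Lambda$, $S_1=K$ and $\theta=0$.

Let $d=3$ and let the gain be radial. Applying \eqref{inter} twice gives, on $D(\Lambda^2)$,
\[
(\Lambda+K)^2=S_0+S_1,\qquad S_0=\Lambda^2+I,\qquad S_1=-I-W_0^{-1}(2iW_1\Lambda+W_2).
\]
By \eqref{West}, $\|S_1x\|\le C\|S_0^{1/4}x\|\le C\|S_0x\|^{1/4}\|x\|^{3/4}$. Negative numbers of large modulus lie in the resolvent sets of both $(\Lambda+K)^2$ and $S_0+S_1$, so these operators have the same domain. By \eqref{weyl}, $S_0$ has $\mathcal O(r^{3/4})$ eigenvalues below $r$. The theorem therefore applies with $\theta=1/4$. Each generalized eigenspace of $(\Lambda+K)^2$ is the sum of at most two generalized eigenspaces of $\Lambda+K$, so the conclusion holds for $\Lambda+K$ as well.

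In both cases, Step 5 and (i) transfer the result to $A$.

\step{8} It remains to prove (iv), for which we use a contour estimate as in \cite{MS}. Let $(c_j)_{j\in\mathbb Z}$ list the numbers $\pm(\mu_n+\mu_{n+1})/2$, $n\in\mathcal I$, in increasing order. Let $\mathcal C_j$ be the boundary of the rectangle $c_j<\re\zeta<c_{j+1}$, $|\im\zeta|<\delta$. Each $\mathcal C_j$ is at distance at least $\delta/2$ from $\sigma(\Lambda)$. By \eqref{Kest}, $\|K(\Lambda-\zeta)^{-1}\|\le1/2$ on $\mathcal C_j$ for large $|j|$.

For these $j$, let $\mathcal P_j$ and $\mathcal P_j^0$ be the Riesz projections of $\Lambda+K$ and $\Lambda$ for $\mathcal C_j$. The resolvent identity gives
\[
\sum_j|\langle(\mathcal P_j-\mathcal P_j^0)x,x\rangle|
\le C\sum_j\int_{\mathcal C_j}\|(\Lambda-\zeta)^{-1}x\|^2|d\zeta|
\le C\|x\|^2\sup_{\eta\in\sigma(\Lambda)}\sum_j\int_{\mathcal C_j}\frac{|d\zeta|}{|\eta-\zeta|^2}.
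\]
The supremum is finite, because the horizontal sides lie on the lines $\im\zeta=\pm\delta$ and the vertical sides are $\delta$-separated. Hence $\sum_j|\langle\mathcal P_jx,x\rangle|<\infty$ for every $x$.

By Step 6 the rectangles enclose exactly the stated groups when $|j|$ is large, and they miss only finitely many eigenvalues. Adjoin the Riesz projection for those. We get mutually annihilating projections whose ranges span a dense subspace. For such a family, the convergence just proved is equivalent to the ranges forming a Riesz basis of subspaces \cite[Theorem A]{MS}. This proves (iv). \hfill$\Box$

\begin{remark}
On $\Omega=(0,1)$ we have $\mu_n=(n+1/2)^2\pi^2+o(1)$. Part (iv) then gives a Riesz basis without parentheses, which is the basis theorem of \cite{Zh}. It matters that the comparison is with the clamped problem. Step 3 of the proof in \cite{Zh} uses instead the problem with $k=0$, whose characteristic equation $\tan\omega=\tanh\omega$ has roots $(n+1/4)\pi+o(1)$ rather than $(n+1/2)\pi+o(1)$. For $d=2$, \eqref{weyl} shows that the gap hypothesis in (iv) holds on every domain, for each $\delta<c_2/|\Omega|$.
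\end{remark}

We turn to the decay rate. Let $\|\cdot\|_{\ess}$ denote the distance to the compact operators, and put
\[
\omega_0=\lim_{t\to\infty}\frac{\log\|T(t)\|}t,\qquad
\omega_{\ess}=\lim_{t\to\infty}\frac{\log\|T(t)\|_{\ess}}t,\qquad
s(A)=\sup_{\lambda\in\sigma(A)}\re\lambda .
\]
Thus $-\omega_0$ is the optimal decay rate of the closed-loop system. The essential decay rate $-\omega_{\ess}$ is the supremum of the rates obtained after finitely many modes are removed.

\begin{theorem}\label{decay}
Consider \eqref{plate} with $u=-\kappa y$, and set $\displaystyle\beta=\frac2{d|\Omega|}\int_{\Gamma_1}\frac1\kappa$.
\begin{enumerate}
\item[(i)] For every gain, $\|T(t)\|_{\ess}\ge e^{-\beta t}$ for all $t>0$. Hence $\omega_0\ge\omega_{\ess}\ge-\beta$.
\item[(ii)] If $a\ge\alpha\,(x-x_0)\cdot\nu$ on $\Gamma$ for some $x_0$ and $\alpha>0$, then $\|T(t)\|_{\ess}\le e^{-2\alpha t}$ for all $t>0$, and $\omega_0<0$.
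\item[(iii)] If the gain is radial, then
\[
-\beta=-\frac2k=\omega_{\ess}\le s(A)=\omega_0<0 .
\]
In particular, the spectrum-determined growth condition holds, and this gain minimizes $\omega_{\ess}$ among all gains with the same value of $\int_{\Gamma_1}1/\kappa$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.} Let $L\varphi=\mu^2\varphi$, and let $m$ be any field. Green's formula and \eqref{hess} give the Rellich identity
\begin{equation}\label{rel}
\mu^2(G_m\varphi,\varphi)_0=(\Delta\partial_m\varphi,\Delta\varphi)_0-(\partial_m\varphi,\Delta^2\varphi)_0
=\int_\Gamma(m\cdot\nu)|\Delta\varphi|^2 .
\end{equation}
From now on $m\cdot\nu=a$. By \eqref{compact}, $\|T(t)\|_{\ess}=\|e^{tB_{m,\gamma}}\|_{\ess}$ for all $\gamma\in\mathbb R$ and $t>0$.

\step{1} We claim that the bounded sequence $g_j=(G_m\varphi_j,\varphi_j)_0$ satisfies
\begin{equation}\label{mean}
\sum_{j\le n}g_j=2\beta n+o(n).
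\end{equation}
We use a standard variational argument to differentiate Weyl's law. For small $|s|$ let $\Psi_s(x)=x+sm(x)$ and $\Omega_s=\Psi_s(\Omega)$. The map $I_s\varphi=(\varphi\,|\det\Psi_s'|^{-1/2})\circ\Psi_s^{-1}$ is unitary from $L^2(\Omega)$ onto $L^2(\Omega_s)$ and maps $H_0^2(\Omega)$ onto $H_0^2(\Omega_s)$. With $X=\partial_m+\frac12\dv m$, we have
\[
I_s^{-1}\Delta I_s=\Delta-s[\Delta,X]+\mathcal O(s^2)\qquad\text{as operators from }H^2\text{ to }L^2 .
\]
Since $(X\varphi_j,\varphi_j)_0=0$, Green's formula gives $(\Delta X\varphi_j,\Delta\varphi_j)_0=\int_\Gamma a|\Delta\varphi_j|^2$. Also $(X\Delta\varphi_j,\Delta\varphi_j)_0=\frac12\int_\Gamma a|\Delta\varphi_j|^2$. By \eqref{rel} and the variational principle for sums of eigenvalues,
\[
\sum_{j\le n}\mu_j(\Omega_s)^2\le\sum_{j\le n}\|\Delta I_s\varphi_j\|_{L^2(\Omega_s)}^2
\le\sum_{j\le n}\mu_j^2\,(1-sg_j+Cs^2).
\]
Divide by $\sum_{j\le n}\mu_j^2$ and let $n\to\infty$. By \eqref{weyl} the left side tends to
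\[
(|\Omega|/|\Omega_s|)^{4/d}=1-2\beta s+\mathcal O(s^2).
\]
Letting $s\to0$ from both sides, we obtain $\sum_{j\le n}\mu_j^2(g_j-2\beta)=o(n^{1+4/d})$. By \eqref{weyl} we may replace $\mu_j^2$ by $j^{4/d}$ here. Summation by parts then gives \eqref{mean}.

\step{2} We prove (i) by following volumes in the state space. The result is an analogue of the mean value law for damped waves in \cite{Sj}. Take $\gamma=0$, so that $B=A_c-Q$. Let $E_n$ be the orthogonal projection onto the span of the $2n$ orthonormal eigenvectors
\[
x_j^\pm=2^{-1/2}\big(\varphi_j/(\pm i\mu_j),\ \varphi_j\big),\qquad j\le n,
\]
of $A_c$. Then $\tr(E_nQ)=\sum_{j\le n}g_j$. Let $E_n(t)$ be the orthogonal projection onto $e^{tB}\ran E_n$. All estimates in this step are uniform for $t$ in a bounded interval, and $\|\cdot\|_2$ is the Hilbert-Schmidt norm.

The commutator $[A_c,e^{tB}]=[Q,e^{tB}]$ is bounded, so $\|(A_c\mp i\mu_j)e^{tB}x_j^\pm\|\le C$. Fix $\epsilon>0$ and put $n'=\lceil(1+\epsilon)n\rceil$. For large $n$, splitting $I-E_n=(I-E_{n'})+(E_{n'}-E_n)$ gives
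\[
\|(I-E_n)e^{tB}E_n\|_2^2\le\frac{Cn}{(\mu_{n'}-\mu_n)^2}+C(n'-n).
\]
Since $\mu_{n'}-\mu_n\to\infty$ and $\epsilon$ is arbitrary, the left side is $o(n)$. The projections $E_n(t)$ and $E_n$ have equal rank, and $E_n(t)=e^{tB}E_ne^{-tB}E_n(t)$. Therefore
\[
\|E_n(t)-E_n\|_2^2=2\|(I-E_n)E_n(t)\|_2^2=o(n).
\]
As $E_n(t)-E_n$ has rank at most $4n$, its trace norm is $o(n)$.

Let $v_n(t)$ be the square root of the Gram determinant of the vectors $e^{tB}x_j^\pm$, $j\le n$. Liouville's formula and \eqref{mean} give
\[
\frac d{dt}\log v_n(t)=\re\tr\big(E_n(t)BE_n(t)\big)=-\re\tr(E_n(t)Q)=-2\beta n+o(n).
\]
Thus $v_n(t)^{1/(2n)}\to e^{-\beta t}$. On the other hand, $v_n(t)$ is the product of the nonzero singular values of $e^{tB}E_n$. It is therefore at most the product of the first $2n$ approximation numbers of $e^{tB}$. These numbers decrease to $\|e^{tB}\|_{\ess}$, which proves (i).

\step{3} We prove (ii). Put $m'=m-\alpha(x-x_0)$, so that $m'\cdot\nu\ge0$. Since $G_{x-x_0}=4I$, definition \eqref{Bdef} gives
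\[
B_{m,2\alpha}=B_{m',0}-2\alpha .
\]
For $\epsilon>0$, consider the system with $\Gamma_1=\Gamma$, $b=0$ and gain $1/(m'\cdot\nu+\epsilon)$. Its semigroup is contractive and its clamped subspace is the same Hilbert space $\cH_c$. Applying \eqref{compact} to it gives $\|\exp(tB_{m'+\epsilon\nu,0})\|_{\ess}\le1$. The difference $B_{m'+\epsilon\nu,0}-B_{m',0}$ is bounded with norm $\mathcal O(\epsilon)$, so we may let $\epsilon\to0$. Hence $\|T(t)\|_{\ess}\le e^{-2\alpha t}$.

For any $C_0$-semigroup one has
\begin{equation}\label{growth}
\omega_0=\max\{\omega_{\ess},s(A)\},
\end{equation}
and each half-plane $\re\lambda\ge\omega$ with $\omega>\omega_{\ess}$ contains only finitely many points of the spectrum \cite[Corollary IV.2.11]{EN}. It remains to exclude imaginary eigenvalues.

Suppose that $A(w,v)=i\mu(w,v)$ with $\mu$ real. We may assume $\mu\ne0$, since $A$ is invertible. Then $\fg(v,v)=0$, so $w\in H_0^2$ and $Lw=\mu^2w$. In particular $w$ is smooth, and the boundary condition gives $\Delta w=0$ on $\Gamma_1$. The hypothesis implies $(x-x_0)\cdot\nu\le0$ on $\Gamma_0$. Now \eqref{rel} for the field $x-x_0$ yields
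\[
4\mu^2\|w\|_0^2=\int_{\Gamma_0}\big((x-x_0)\cdot\nu\big)|\Delta w|^2\le0 .
\]
Thus $w=v=0$, and $\omega_0<0$.

\step{4} Finally let the gain be radial. The divergence theorem gives $\beta=2/k$. Parts (i) and (ii), with $\alpha=1/k$, give $\omega_{\ess}=-2/k$ and $\omega_0<0$. By \eqref{asym}, $s(A)\ge-2/k$. Hence $\omega_0=s(A)$ by \eqref{growth}. The minimality follows from (i). \hfill$\Box$

\begin{remark}
The hypothesis of Theorem \ref{decay}(ii) holds for every gain if $\Gamma_0$ is empty, or more generally if $(x-x_0)\cdot\nu\le0$ on $\Gamma_0$. The essential decay rate then tends to infinity as $\max\kappa\to0$. The optimality in part (iii) concerns $\omega_{\ess}$ only, since $\omega_0$ may be determined by a low eigenvalue. For $d\ge2$ we do not know whether the parentheses in Theorem \ref{main} can be removed, or whether $\omega_0=s(A)$ for all gains that are not radial.
\end{remark}

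\end{document}
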